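\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\FF}{\mathbb{F}_q}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\ZZ}{\boldsymbol{Z}}
\newcommand{\uH}{\underline{H}}
\newcommand{\hZ}{\widehat{Z}}
\newcommand{\tY}{\widetilde{Y}}
\newcommand{\e}{\varepsilon}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Error}{\mathrm{Error}}
\allowdisplaybreaks

\title{The Sparsity Threshold of\\ Multi-Terminal Balanced Coloring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Several terminals observe correlated strings of length $n$ over a finite
field and hash them separately at positive rates. The hash values must be
nearly uniform and independent for every source that obeys given lower
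bounds on the min-entropies of all sets of terminals. Assuming that each
added terminal raises this bound by a rate strictly between zero and one,
the number of input symbols that an output symbol has to read is determined
up to an additive $O(\log\log n)$. Sparse matrices attain the threshold, and
the converse covers nonlinear functions that read their inputs adaptively.
In the interior of the rate region, the threshold of a terminal depends only
on its marginal entropy bound. Near a face, it also depends on a conditional
entropy and on the distance to the face. For one binary terminal, the
dependence on the error $\e$ is also determined, up to $O(\log\log(n/\e))$,
for $\e\geq2^{-n^{1/5}}$.
\end{abstract}

\section{Introduction}

This paper asks how sparse the matrix of each terminal can be in the
multi-terminal balanced-coloring lemma of Muramatsu and
Miyake~\cite[Lemma~4]{MM18}. That lemma extends the leftover hash
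lemma~\cite{ILL89} and the coloring lemma of~\cite{AC98}, and it underlies the
constrained-random-number encoders of~\cite{MM18}. It makes separately
computed hash values jointly uniform when the total rate of every set of
terminals is below the entropy of that set. Through the hash
property~\cite{HASH}, it applies to matrices of row weight $O(\log n)$. It
does not tell us whether the weight that a terminal needs is governed by its
rate, its marginal entropy, or its conditional entropy, or whether dense
matrices at the other terminals can reduce it.

We answer these questions with a single formula. First, we construct sparse
matrices that work as soon as the row weights exceed the formula by a
diverging amount. Next, we show that the error tends to one when a single
terminal reads $C\ln\ln n$ fewer symbols per output, even if it uses
nonlinear decision trees and the other terminals are unrestricted. The
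assumptions are that the field and the number of terminals are fixed, the
rates are positive, and the conditional entropy rates defined by the bounds
lie in $(0,1)$.

The closest earlier work is that of Bogdanov and Guo~\cite{BG13} on one
binary terminal. At positive rates, they found that the order of the
sparsity is $\log n$ per output. Their upper and lower bounds differ by a
constant factor. Their lower bound counts every input on which an output
depends, so it gives no logarithmic bound on the number of adaptive reads.
Sparse extraction from particular classes of sources is studied
in~\cite{ZB12}, and sparse hashing is combined with a count of close pairs
in~\cite{MA20}. To our knowledge, the exact constant and the adaptive
converse are new even for one terminal, and the multi-terminal question has
not been posed before.

In what follows, $\FF$ is a fixed finite field. Entropies and $\log$ are taken
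to base $q$, $\ln$ is the natural logarithm, and $h$ is the binary entropy
function in bits, with $h^{-1}$ taking values in $[0,1/2]$. We write
$H_\infty(Z)\equiv-\log\max_z\Prob(Z=z)$ for min-entropy, $\TV$ for half
the $\ell_1$ distance, $|v|$ for Hamming weight, and $\chi(\cdot)$ for the
indicator of a statement. The letters $c$ and $C$ denote positive constants
that depend only on the parameters declared fixed, and may change from line
to line.

\section{Formula for the Sparsity Threshold}
\label{sec:formula}

Fix a finite set $\cS$ of terminals and numbers $\{\kappa_\T\}_{\T\subset\cS}$
with $\kappa_\emptyset=0$. We assume throughout that
\begin{equation}
 \kappa_{s|\T}\equiv\kappa_{\T\cup\{s\}}-\kappa_\T\in(0,1)
 \quad\text{whenever } s\notin\T.
 \label{eq:increment}
\end{equation}
A source $Z^n_\cS\equiv\{Z^n_s\}_{s\in\cS}$ with $Z_s^n\in\FF^n$ is called
{\em admissible} if $H_\infty(Z^n_\T)\geq\kappa_\T n$ for all $\T\subset\cS$.

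Terminal $s$ applies a random function $F_s:\FF^n\to\FF^{m_s}$, where $F_\cS$
is independent of the source. Let $\Delta(F_\cS,Z^n_\cS)$ be the expectation
over $F_\cS$ of the distance $\TV$ between the conditional law of
$\{F_s(Z_s^n)\}_{s\in\cS}$ given $F_\cS$ and the uniform law. Up to a factor
of two, this is the quantity bounded in~\cite[Lemma~4]{MM18}. Let
$\Error(F_\cS)$ be its maximum over admissible sources. The {\em slack} of a
set $\T$ is
\[
 g_\T\equiv\kappa_\T n-\sum_{s\in\T}m_s ,
\]
so that $g_\emptyset=0$.

For an integer $d\geq1$, a function is called {\em $d$-probe} if each output
symbol is computed by a $q$-ary decision tree of depth at most $d$. A random
function is $d$-probe if all its realizations are. A matrix with at most $d$
nonzero entries in each row is an example.

For a pair $(Z,Y)$ with $Z\in\FF$ and $Y$ finite, let $\hZ$ be the stochastic
decision used in~\cite{MM18}, that is, a fresh sample from
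$\mu_{Z|Y}(\cdot|Y)$. For $\kappa\leq1$, define
\begin{equation}
 \theta(\kappa)\equiv\max_{(Z,Y):\,H(Z|Y)\geq\kappa}
 \frac{q\,\Prob(\hZ=Z)-1}{q-1}.
 \label{eq:theta}
\end{equation}
The maximum exists by Carath\'eodory's theorem and compactness. The function
$\theta$ is continuous and nonincreasing, and it is concave by time sharing.
It satisfies $\theta(1)=0$ and $0<\theta(\kappa)<1$ for $0<\kappa<1$.
Concavity implies that
\begin{equation}
 \theta(\kappa)/(1-\kappa)\ \text{is nondecreasing on}\ (-\infty,1).
 \label{eq:concave}
\end{equation}
For $q=2$, a uniform input to a binary symmetric channel is optimal, and
\[
 \theta(\kappa)=[1-2h^{-1}(\kappa)]^2\quad\text{for }0\leq\kappa\leq1.
\]
This follows from Jensen's inequality, because the objective is the mean
squared posterior bias and
$1-h((1-\sqrt x)/2)=\sum_{j\geq1}x^j/[2j(2j-1)\ln2]$ is convex and increasing.

The threshold of terminal $s$ is
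\begin{equation}
 d_s^*\equiv\max_{\T\subset\cS\setminus\{s\}}
 \frac{\ln[n/(1+g_\T)]}{\ln[1/\theta(\kappa_{s|\T})]}.
 \label{eq:threshold}
\end{equation}

\begin{thm}
\label{thm:main}
Fix $r>0$ and numbers $\kappa_\T$ satisfying (\ref{eq:increment}). Let
$n\to\infty$ with $m_s\geq rn$ for all $s$ and $g_\T\to\infty$ for all
$\T\neq\emptyset$.
\begin{enumerate}
\item[(a)] If $d_s-d_s^*\to\infty$ for all $s$, then there are independent
 random matrices $F_s$ of row weight at most $d_s$ such that
 $\Error(F_\cS)\to0$.
\item[(b)] There is a constant $C$ with the following property. If, for some
 $s$, the function $F_s$ is $d_s$-probe with $d_s\leq d_s^*-C\ln\ln n$, then
 $\Error(F_\cS)\to1$. The other functions and the joint law of $F_\cS$ are
 arbitrary.
\end{enumerate}
\end{thm}

Part (a) is derived in Section~\ref{sec:construction} and part (b) in
Section~\ref{sec:converse}.

\begin{rem}
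When the slacks of all nonempty sets are linear in $n$, only $\T=\emptyset$
matters in (\ref{eq:threshold}). Then
$d_s^*=\ln n/\ln[1/\theta(\kappa_{\{s\}})]$, whatever the rates and the
correlation. This changes near a face of the region. Take $q=2$,
$\kappa_{\{1\}}=\kappa_{\{2\}}=0.5$, $\kappa_{\{1,2\}}=0.6$,
$m_1=\lfloor0.5n-n^a\rfloor$ with $0<a<1$, and $m_2=\lfloor0.05n\rfloor$. Then
\[
 d_1^*\approx2.01\ln n,\qquad d_2^*\approx\max\{2.01,\ 19.0(1-a)\}\ln n .
\]
An increase of $o(n)$ in the output length of the first terminal can thus
force the matrix of the second to be nine times as dense.
\end{rem}

\section{Construction of Sparse Matrices}
\label{sec:construction}

Let $m\geq rn$, $D\equiv\lceil10/r\rceil$, and $d>D$. We use the $m\times n$
matrix
\begin{equation}
 F\equiv B+G.
 \label{eq:ensemble}
\end{equation}
The rows of $G$ are independent. Each is a sum of $d-D$ independent vectors
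that have one nonzero entry, with uniform position and uniform nonzero
value. The matrix $B$ is deterministic, has row weight at most $D$, and
satisfies
\begin{equation}
 |Bv|\geq|v|\quad\text{whenever }|v|\leq2\eta n,
 \label{eq:expand}
\end{equation}
where $\eta>0$ depends only on $q$ and $r$. Such a matrix is obtained in
Appendix~\ref{sec:collision}. It is needed because $G$ alone may have zero
columns at the threshold, which would waste entropy.

Each terminal independently draws a matrix (\ref{eq:ensemble}) with
parameters $(m_s,d_s)$. Let
\[
 \lambda_\T\equiv\max_{s\notin\T}m_s\theta(\kappa_{s|\T})^{d_s}
 \quad\text{for }\T\neq\cS,\qquad\lambda_\cS\equiv0 .
\]
The next theorem is proved in Appendix~\ref{sec:proof-direct}.

\begin{thm}
\label{thm:direct}
Fix $r>0$ and numbers $\kappa_\T$ satisfying (\ref{eq:increment}). There is a
constant $C$ such that, if $rn\leq m_s\leq n$ and $C\leq d_s\leq n^{1/4}$ for
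all $s$, then
\begin{equation}
 4\,\Error(F_\cS)^2\leq
 e^{C\lambda_\emptyset}-1
 +\sum_{\emptyset\neq\T\subset\cS}6^{|\T|}q^{-g_\T}e^{C\lambda_\T}.
 \label{eq:direct}
\end{equation}
\end{thm}

In Theorem~\ref{thm:main}(a), we may lower each $d_s$ to at most $n^{1/4}$,
since $d_s^*=\Theta(\ln n)$. The condition $d_s-d_s^*\to\infty$ gives
$\lambda_\T=o(1+g_\T)$ for every $\T$. Hence the right side of
(\ref{eq:direct}) tends to zero, which proves part (a).

\begin{rem}
The proof does not go through the $(\alpha,\beta)$-balanced-coloring property
of~\cite{MM18}, which asks too much of matrices such as $G$. Let $q=2$ and
$m/n\to r\in(0,1)$. A vector $v$ of weight $(1-t)n/2$ has
$2^m\Prob(Gv=0)=(1+t^{d-D})^m$. For fixed $0<t<\sqrt{\theta(r)}$, such vectors
are exponentially more numerous than $2^m$, so they cannot be charged to a
subexponential $\beta$. The requirement $\alpha\to1$ then forces
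$d\geq(2-o(1))\ln n/\ln[1/\theta(r)]$, which is asymptotically at least twice
the interior threshold.
\end{rem}

\section{Converse for Adaptive Functions}
\label{sec:converse}

Theorem~\ref{thm:direct} compares $m_s\theta(\kappa_{s|\T})^{d_s}$ with the
slack $g_\T$. The following theorem shows that no construction avoids this
comparison. It is proved in Appendix~\ref{sec:proof-converse}.

\begin{thm}
\label{thm:converse}
Fix $\delta\in(0,1/4)$ and numbers $\kappa_\T$ satisfying
(\ref{eq:increment}). There is a constant $C$ such that the following holds
for $n\geq C$. If $F_s$ is $d$-probe, $d\leq n^{1/4}$, and
$\Error(F_\cS)\leq1-4\delta$, then
\begin{equation}
 m_s\theta(\kappa_{s|\T})^{d}\leq C(d+g_\T)
 \label{eq:converse}
\end{equation}
for every $\T\subset\cS\setminus\{s\}$ with $g_\T\geq0$.
\end{thm}

In Theorem~\ref{thm:main}(b), let $\T$ attain the maximum in
(\ref{eq:threshold}). If the constant there is large enough, then
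$m_s\theta(\kappa_{s|\T})^{d_s}\geq r(1+g_\T)(\ln n)^2$, while
$d_s=O(\ln n)$. For every $\delta$, this violates (\ref{eq:converse}) when $n$
is large, which proves part (b).

\begin{rem}
As in~\cite{BG13}, the proof lets an observer see a noisy copy of the input
and correlate the outputs with guesses of them. The difficulty is that some
inputs may be read by very many outputs, so the correlation could come
entirely from rare events. We exclude this by using guesses that are unbiased
for every input string, together with reverse hypercontractivity.
\end{rem}

\begin{rem}
If the maximum in (\ref{eq:threshold}) is attained at a set with
$g_\T\geq\ln n$, then (\ref{eq:converse}) shows that $d_s^*-d_s\to\infty$
already forces $\Error(F_\cS)\to1$. We do not know whether the term $\ln\ln n$
can be removed in the other cases. The converse concerns the uniformity of
hash values. It does not assert that a reliable channel code needs these row
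weights.
\end{rem}

\section{Application to General Sources}

We now return to the setting of~\cite{MM18}. Let
$\ZZ_\cS\equiv\{Z_\cS^n\}_{n=1}^\infty$ be a general source with
$Z_s^n\in\FF^n$, and let $\uH$ be the spectral inf-entropy rate~\cite{HAN}.

\begin{cor}
Assume that positive rates $r_s$ satisfy $\sum_{s\in\T}r_s<\uH(\ZZ_\T)$ for all
$\T\neq\emptyset$. Let $c_s>1/\ln[1/\theta(\uH(\ZZ_s))]$, where the right side
is zero if $\uH(\ZZ_s)=1$. Then the matrices (\ref{eq:ensemble}) with
$m_s=\lceil r_sn\rceil$ and $d_s=\lceil c_s\ln n\rceil$ satisfy
$\Delta(F_\cS,Z_\cS^n)\to0$.
\end{cor}
\begin{IEEEproof}
Put $\kappa_\T\equiv(1-a)\uH(\ZZ_\T)+a\sum_{s\in\T}r_s$ for a small $a>0$.
Adding a terminal raises $\uH$ by an amount in $[0,1]$, and $0<r_s<1$, so
(\ref{eq:increment}) holds. With probability tending to one,
$\mu_{Z^n_\T}(Z^n_\T)\leq q^{-\kappa_\T n}/2$ for all $\T\neq\emptyset$.
Conditioning on this event gives an admissible source at distance $o(1)$.
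The slacks of nonempty sets are linear, so $d_s-d_s^*\to\infty$ if $a$ is
small enough. The proof of Theorem~\ref{thm:main}(a) now applies.
\end{IEEEproof}

\section{Application to Strong Extractors}

With one terminal and $q=2$, a random function with $\Error(F)\leq\e$ is a
strong extractor for min-entropy $\kappa n$, with no limit on the seed length.
Here we can also follow the dependence on $\e$. The entropy loss may be as
small as in the leftover hash lemma for dense matrices, up to an additive
constant. The proof is in Appendix~\ref{sec:proof-extractor}.

\begin{thm}
\label{thm:extractor}
Let $q=2$ and $|\cS|=1$, and fix $0<r<\kappa<1$. There is a constant $C$ such
that the following holds whenever $n\geq C$, $2^{-n^{1/5}}\leq\e\leq1/16$, and
$rn\leq m\leq\kappa n-2\log(1/\e)-C$. Put
\[
 d^*\equiv\frac{\ln(\sqrt m/\e)}{-\ln[1-2h^{-1}(\kappa)]}.
\]
Then there is a random $m\times n$ matrix of row weight at most $d^*+C$ whose
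error is at most $\e$. Every random $d$-probe function with $m$ output bits
and error at most $\e$ satisfies $d\geq d^*-C\ln\ln(m/\e)$.
\end{thm}

\appendix

\subsection{Overlap of Two Samples}

Let $\{\phi(a)\}_{a\in\FF}$ be the vertices of a regular simplex in
$\mathbb R^{q-1}$. They are unit vectors with sum zero and pairwise inner
products $-1/(q-1)$. For $z\in\FF^n$, let
$\phi(z)\equiv n^{-1/2}(\phi(z_1),\ldots,\phi(z_n))$. Define the {\em overlap}
\[
 t(v)\equiv1-\frac{q|v|}{(q-1)n},
 \qquad\text{so that}\quad t(z-z')=\langle\phi(z),\phi(z')\rangle .
\]
The objective in (\ref{eq:theta}) equals $E\|E[\phi(Z)|Y]\|^2$. Apply
(\ref{eq:theta}) to a uniformly chosen coordinate, with its index included in
the side information. By subadditivity of entropy, we obtain
\begin{equation}
 E\bigl\|E[\phi(Z^n)|V]\bigr\|^2\leq\theta\bigl(H(Z^n|V)/n\bigr)
 \label{eq:mean}
\end{equation}
for every random string $Z^n$ and every finite random variable $V$.

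The next lemma turns (\ref{eq:mean}) into a tail bound. Its proof is an
entropy version of dependent random choice~\cite{FS11}. We drop the
superscript $n$.

\begin{lem}
\label{lem:tail}
Let $W$ take values in a finite abelian group and $Z$ in $\FF^n$. Assume that
$H_\infty(W)\geq k$ and $H_\infty(W,Z)\geq k+\kappa n$, where $0<\kappa<1$. Let
$(W',Z')$ be an independent copy of $(W,Z)$. Then, for all $v$ and
$x\in(0,1]$,
\[
 \Prob\bigl(W-W'=v,\ |t(Z-Z')|\geq\theta(\kappa)+x\bigr)
 \leq2q^{-k-(1-\kappa)x^2n/7}.
\]
\end{lem}
\begin{IEEEproof}
Split the event according to the sign of $t(Z-Z')$, and let one part have
probability $q^{-k-un}>0$. We have $u\geq0$ because
$\Prob(W-W'=v)\leq q^{-k}$. It suffices to show that $u\geq(1-\kappa)x^2/7$.

Let $\mu$ be the original law of $(W,Z)$. From now on, $(W,Z,Z')$ has its
conditional law $\pi$ given the chosen part, so that
\begin{equation}
 \pi(w,z,z')\leq q^{k+un}\mu(w,z)\mu(w-v,z').
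 \label{eq:pi}
\end{equation}
Summing over $z'$ gives $\pi(w,z)\leq q^{un-k-\kappa n}$, and hence
$H(W,Z)\geq k+(\kappa-u)n$. Summing over $z$ and $z'$, taking logarithms, and
using Gibbs' inequality gives
\[
 -H(W)\leq k+un+E\log\mu(W)+E\log\mu(W-v)\leq k+un-2H(W).
\]
Thus $H(W)\leq k+un$ and $H(Z|W)\geq(\kappa-2u)n$. The same bound holds for
$H(Z'|W)$. On the support of $\pi$, (\ref{eq:pi}) also gives
$\pi(w,z,z')\leq q^{un}\mu(w)\mu(z|w)\mu(z'|w-v)$. So $\pi$ is within
divergence $un$ of a law under which $Z$ and $Z'$ are independent given $W$.
This implies $I(Z;Z'|W)\leq un$.

Let $L\equiv\lceil1/x\rceil$. Given $(W,Z)$, draw $Z_1',\ldots,Z_L'$
independently from $\pi(\cdot|W,Z)$. Then
\[
 H(Z|W,Z_1',\ldots,Z_L')\geq[\kappa-(L+2)u]n,
 \qquad H(Z'|W,Z)\geq(\kappa-3u)n.
\]
Put $\phi_1\equiv E[\phi(Z)|W,Z_1',\ldots,Z_L']$ and
$\phi_2\equiv L^{-1}\sum_l\phi(Z_l')$. From (\ref{eq:mean}),
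\[
 E\|\phi_1\|^2\leq\theta(\kappa-(L+2)u),\qquad
 E\|\phi_2\|^2\leq\frac1L+E\bigl\|E[\phi(Z')|W,Z]\bigr\|^2
 \leq\frac1L+\theta(\kappa-3u).
\]
By (\ref{eq:concave}), $\theta(\kappa-y)\leq\theta(\kappa)+y/(1-\kappa)$ for
$y\geq0$. Since $E\langle\phi_1,\phi_2\rangle=E\,t(Z-Z')$, we obtain
\[
 \theta(\kappa)+x\leq|E\langle\phi_1,\phi_2\rangle|
 \leq\frac{E\|\phi_1\|^2+E\|\phi_2\|^2}2
 \leq\theta(\kappa)+\frac{(L+5)u}{2(1-\kappa)}+\frac1{2L}.
\]
The claim follows from $1/L\leq x$ and $L+5\leq7/x$.
\end{IEEEproof}

\subsection{Collision Probabilities}
\label{sec:collision}

Choose $0<\eta\leq\min\{1,r\}/4$ so small that $256eD^2\eta\leq1/3$ and a
Hamming ball of radius $2\eta n$ in $\FF^n$ has at most $e^{rn/4}$ elements.

First, we obtain $B$ by the usual unique-neighbor argument~\cite{SS96}. Fix a
partition of the $n$ coordinates into $\lceil n/D\rceil$ blocks of size at most
$D$, and apply five independent uniform permutations to it. The indicator
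vectors of all the resulting blocks, followed by zero rows, form $B$. This is
possible because $5\lceil n/D\rceil\leq m$ for large $n$.

For a set of $w\leq2\eta n$ coordinates, expose its $5w$ block memberships one
at a time. Each repeats an earlier block with conditional probability at most
$wD/(n-w)\leq2wD/n$. The probability that some nonempty such set has at least
$2w$ repeats is at most
\[
 \sum_{1\leq w\leq2\eta n}\binom nw2^{5w}\Bigl(\frac{2wD}n\Bigr)^{2w}
 \leq\sum_{1\leq w\leq2\eta n}\Bigl(\frac{128eD^2w}n\Bigr)^w\leq\frac12 .
\]
A set with fewer than $2w$ repeats meets more than $w$ blocks in exactly one
coordinate. Hence some realization satisfies (\ref{eq:expand}), and we fix it.

Call a vector $v$ {\em close} if $|t(v)|>1-\eta$, and {\em far} otherwise.

\begin{lem}
\label{lem:collision}
If $n$ and $d$ exceed a constant depending on $q$ and $r$, then the matrix
(\ref{eq:ensemble}) satisfies
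\begin{align}
 q^m\Prob(Fv=0)&\leq\exp\bigl(qm|t(v)|^{d-D}\bigr)\quad\text{for all }v,
 \label{eq:far}\\
 \sum_{v\ \mathrm{close}}\Prob(Fv=0)&\leq6.
 \label{eq:close}
\end{align}
\end{lem}
\begin{IEEEproof}
Put $d'\equiv d-D$ and $t\equiv t(v)$. A nontrivial additive character,
evaluated at $av_j$ with uniform $j$ and uniform $a\neq0$, has mean $t$. By
Fourier inversion, each entry of $Gv$ is zero with probability
$[1+(q-1)t^{d'}]/q$ and takes each other value with probability
$(1-t^{d'})/q$. The entries are independent, and (\ref{eq:far}) follows.

Now let $1\leq w\equiv|v|\leq2\eta n$ and $x\equiv d'w/n$. Then $t\geq0$ and
$t^{d'}\leq e^{-x}$. An entry of $Gv$ takes any prescribed value with
probability at most $(1+e^{-x})/2\leq e^{-\min\{1,x\}/4}$. It takes a prescribed
nonzero value with probability at most $x$.

The vectors with $x\geq1$ therefore contribute at most
$e^{rn/4}e^{-m/4}\leq1$ to the expected size of the kernel. If $x<1$, then
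(\ref{eq:expand}) and $m-w\geq rn/2$ give
\[
 \Prob(Gv=-Bv)\leq x^we^{-(m-w)x/4}\leq x^we^{-rd'w/8}.
\]
There are at most $(eqn/w)^w=(eqd'/x)^w$ vectors of weight $w$. So the vectors
with $x<1$ contribute at most $\sum_{w\geq1}(eqd'e^{-rd'/8})^w\leq1$ for large
$d$. Including zero, the expected number of kernel vectors of weight at most
$2\eta n$ is at most $3$.

By taking differences, the same bound holds for the kernel vectors in any ball
of radius $\eta n$. Every close vector lies in such a ball about zero or, when
$q=2$, about the all-ones vector. This proves (\ref{eq:close}).
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:direct}}
\label{sec:proof-direct}

Let $V_\cS$ be the difference of two independent copies of an admissible
source, and put $\Gamma_s(v)\equiv q^{m_s}\Prob(F_sv=0)$. The Cauchy--Schwarz
inequality and the independence of the matrices give
\begin{equation}
 4\Delta(F_\cS,Z_\cS^n)^2\leq E\prod_{s\in\cS}\Gamma_s(V_s)-1.
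 \label{eq:second}
\end{equation}
We split the expectation according to the set $\T$ of terminals at which $V_s$
is close.

Fix $\T$ and close vectors $v_\T$. The measure
$\nu(\cdot)\equiv q^{\kappa_\T n}\Prob(\,\cdot\cap\{V_\T=v_\T\})$ has total mass
at most one. We claim that
\begin{equation}
 \int\prod_{s\notin\T}\Gamma_s(V_s)\chi(V_s\ \text{far})\,d\nu
 \leq e^{C\lambda_\T}.
 \label{eq:claim}
\end{equation}
This is clear for $\T=\cS$. Otherwise, by (\ref{eq:far}) and the inequality of
arithmetic and geometric means, the left side is at most
\[
 \max_{s\notin\T}\int
 \exp\bigl(|\cS|qm_s|t(V_s)|^{d_s-D}\bigr)\chi(V_s\ \text{far})\,d\nu .
\]
Fix $s\notin\T$, and write $d\equiv d_s$ and
$\theta\equiv\theta(\kappa_{s|\T})$. Where $|t(V_s)|\leq\theta(1+1/d)$, the
integrand is at most $\exp(|\cS|qe\theta^{-D}\lambda_\T)$. To the remaining set
we apply Lemma~\ref{lem:tail} with $W=Z_\T^n$, $Z=Z_s^n$, $k=\kappa_\T n$, and
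$x=\theta/d$, where $W$ is constant if $\T=\emptyset$. That set has $\nu$-mass
at most $2e^{-cn/d^2}$, so it contributes at most
\[
 2\exp\bigl(|\cS|qn(1-\eta)^{d-D}-cn/d^2\bigr)
 \leq2e^{-cn/(2d^2)}\leq\theta^d\leq\lambda_\T .
\]
The first inequality holds for large $d$, and the second holds because, in
addition, $n/d^2\geq d^2$. This proves (\ref{eq:claim}).

Multiply (\ref{eq:claim}) by $q^{-\kappa_\T n}\prod_{s\in\T}\Gamma_s(v_s)$ and
sum over close $v_\T$. By (\ref{eq:close}), the set $\T$ contributes at most
$6^{|\T|}q^{-g_\T}e^{C\lambda_\T}$ to the expectation in (\ref{eq:second}).
Summing over $\T$ gives (\ref{eq:direct}).
\hfill\IEEEQED

\subsection{Reverse Hypercontractivity}

The following lemma is a form of the reverse hypercontractive inequality of
Mossel, Oleszkiewicz, and Sen~\cite{MOS13}. The use of such inequalities in
converse proofs was developed by Liu, van Handel, and Verd\'u~\cite{LHV}. We
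include a proof of the form that we need.

\begin{lem}
\label{lem:reverse}
Let $0<p<1/2$, and let $(Y_j,\tY_j)$, $1\leq j\leq n$, be independent finite
pairs such that $\Prob(\tY_j=y'|Y_j=y)\geq2p\,\Prob(\tY_j=y')$ for all $j,y,y'$.
For a positive function $\xi$, put $K\xi(y)\equiv E[\xi(\tY^n)|Y^n=y]$. Then
\[
 E\bigl[\xi(\tY^n)^p\bigr]\,E\bigl[(K\xi(Y^n))^{-p}\bigr]\leq1 .
\]
\end{lem}
\begin{IEEEproof}
First let $n=1$, put $\gamma\equiv2p$, and normalize $E\xi(\tY)=1$. By
assumption, $K\xi=\gamma+(1-\gamma)K'\xi$ for a Markov kernel $K'$ that carries
the law of $Y$ to that of $\tY$. By Jensen's inequality,
$E(K\xi)^{-p}\leq E[\gamma+(1-\gamma)\xi(\tY)]^{-p}$. Two nonnegative numbers
with sum at most two have product at most one. It therefore suffices to show
that
\begin{equation}
 x^p+v^{-p}-p\gamma(x-1)\leq2
 \quad\text{for }x>0,\text{ where }v\equiv\gamma+(1-\gamma)x .
 \label{eq:pointwise}
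\end{equation}
Equality holds at $x=1$, and the derivative of the left side is
$p[x^{p-1}-(1-\gamma)v^{-p-1}-\gamma]$. Put $b\equiv(1+p)(1-\gamma)\leq1-p$. For
$x\geq1$ we have $v\leq x$, so
$(1-\gamma)v^{-p-1}+\gamma\geq x^{-b}\geq x^{p-1}$. For $x\leq1$ we have
$x^{1-\gamma}\leq v\leq1$, so
$(1-\gamma)v^{-p-1}+\gamma\leq v^{-p-1}\leq x^{-b}\leq x^{p-1}$. The maximum is
thus at $x=1$, which proves (\ref{eq:pointwise}).

For general $n$, let $\mathrm M[X]\equiv1/E[1/X]$ be the harmonic mean, which
is concave in $X>0$. Let the subscripts $1$ and $2$ refer to the first
coordinate and to the others. The case $n=1$, concavity, and induction give,
in this order,
\[
 \mathrm M_2\mathrm M_1[(K_1K_2\xi)^p]
 \geq\mathrm M_2E_{\tY_1}[(K_2\xi)^p]
 \geq E_{\tY_1}\mathrm M_2[(K_2\xi)^p]
 \geq E[\xi(\tY^n)^p].
\]
This is the assertion.
\end{IEEEproof}

\subsection{A Test for $d$-Probe Functions}
\label{sec:test}

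Call a finite pair $(Z,Y)$ {\em $\vartheta$-symmetric}, where $0<\vartheta<1$,
if $Z$ is uniform on $\FF$ and
\[
 \Prob(\hZ=a|Z=z)=\vartheta\chi(a=z)+(1-\vartheta)/q .
\]
Let $(Z^n,Y^n)$ consist of $n$ independent copies of such a pair. Put
$\sigma\equiv1/(2d)$ and $p\equiv1/(4qd)$. Form $\tY^n$ by replacing each $Y_j$,
independently with probability $\sigma$, by a fresh sample from $\mu_Y$. Define
\[
 \omega_a(y)\equiv\frac1q+\frac{\mu_{Z|Y}(a|y)-1/q}{(1-\sigma)\vartheta}.
\]
Then $\sum_a\omega_a(y)=1$ and $E[\omega_a(\tY_j)|Z_j=z]=\chi(a=z)$. This is the
unbiased estimator familiar from randomized response~\cite{W65}.

For a $d$-probe function $f=(f_1,\ldots,f_m)$, an output value $u\in\FF^m$, and
a string $y$, define
\begin{align*}
 \psi_i(y)&\equiv\sum_{z\in\FF^n}\phi(f_i(z))\prod_{j=1}^n\omega_{z_j}(y_j),
 &N_f(y)&\equiv\sum_{i=1}^m\|\psi_i(y)\|^2,\\
 S_f(u,y)&\equiv\sum_{i=1}^m\langle\phi(u_i),\psi_i(y)\rangle,
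 &R_f(u,y)&\equiv\frac{|S_f(u,y)|}{\sqrt{N_f(y)}},
\end{align*}
where $0/0\equiv0$. The test statistic is
\[
 U_f(u,y)\equiv E\bigl[e^{R_f(u,\tY^n)^2/4}\bigm|Y^n=y\bigr].
\]

\begin{lem}
\label{lem:test}
For all $y$, $z$, and $A>0$, with $E_u$ denoting the average over uniform $u$,
\begin{gather}
 E_u\,e^{R_f(u,y)^2/4}\leq3,\qquad E_u\,U_f(u,y)\leq3,
 \label{eq:null}\\
 E[S_f(f(z),\tY^n)|Z^n=z]=m,\qquad E\,N_f(\tY^n)\leq4m\vartheta^{-d},
 \label{eq:moments}\\
 E\bigl[e^{pR_f(f(z),\tY^n)^2/4}\bigm|Z^n=z\bigr]\,
 \Prob\bigl(U_f(f(z),Y^n)\leq A\bigm|Z^n=z\bigr)\leq A^p.
 \label{eq:transfer}
\end{gather}
\end{lem}
\begin{IEEEproof}
For uniform $u$, the terms of $S_f$ are independent, have mean zero, and are
bounded in absolute value by $\|\psi_i(y)\|$. Hoeffding's inequality gives
$\Prob(R_f\geq x)\leq2e^{-x^2/2}$. Integrating this tail gives the first part of
(\ref{eq:null}), and averaging gives the second.

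We have $E[\psi_i(\tY^n)|Z^n=z]=\phi(f_i(z))$, which gives the first part of
(\ref{eq:moments}). For the second part, let $b_0=1,b_1,\ldots,b_{q-1}$ be an
orthonormal basis of the real functions on $\FF$ under the uniform law. The map
$b\mapsto\sum_ab(a)\omega_a$ fixes $b_0$ and sends $b_k$, $k\geq1$, to
$E[b_k(Z)|Y=\cdot\,]/[(1-\sigma)\vartheta]$. The latter functions have mean zero
under $\mu_Y$, which is also the law of $\tY_j$. Since
$E[b_k(Z)b_l(\hZ)]=\vartheta\chi(k=l)$ for $k,l\geq1$, they are orthogonal and
have squared norm $1/[(1-\sigma)^2\vartheta]$. The function $\phi\circ f_i$ is a
sum, over the leaves of a tree, of functions of at most $d$ coordinates. Its
expansion in the product basis therefore involves only products with at most
$d$ nonconstant factors. Hence
$E\|\psi_i(\tY^n)\|^2\leq[(1-\sigma)^2\vartheta]^{-d}\leq4\vartheta^{-d}$.

Finally, condition on $Z^n=z$. The pairs $(Y_j,\tY_j)$ remain independent, and
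the transition probability from $y$ to $y'$ is unchanged. It is at least
$\sigma\mu_Y(y')\geq(\sigma/q)\Prob(\tY_j=y'|Z_j=z_j)$, where $\sigma/q=2p$. Apply
Lemma~\ref{lem:reverse} to $\xi=e^{R_f(f(z),\cdot)^2/4}$, for which
$K\xi=U_f(f(z),\cdot)$. Since $U_f^{-p}\geq A^{-p}\chi(U_f\leq A)$, we obtain
(\ref{eq:transfer}).
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:converse}}
\label{sec:proof-converse}

First, we construct a random source that does not depend on $F_\cS$. Put
$\kappa\equiv\kappa_{s|\T}$, $\kappa'\equiv\kappa+(1-\kappa)/(2d)$, and
$\vartheta\equiv\theta(\kappa')$. From (\ref{eq:concave}),
\begin{equation}
 \vartheta^d\geq\theta(\kappa)^d\bigl(1-1/(2d)\bigr)^d\geq\theta(\kappa)^d/2 .
 \label{eq:vartheta}
\end{equation}
Take a maximizer of (\ref{eq:theta}) at $\kappa'$. Apply a uniform permutation
of $\FF$ to $Z$, and append the permutation to $Y$. The resulting pair is
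$\vartheta$-symmetric and satisfies $H(Z|Y)\geq\kappa'$. For $q=2$, we simply
take the binary symmetric channel with $H(Z|Y)=\kappa'$.

Let $M\equiv\lceil4q^{\kappa_\T n}\rceil$ if $\T\neq\emptyset$, and $M\equiv1$
otherwise. Draw a table $\{(X_\T^n(l),Y^n(l))\}_{l=1}^M$ with all entries
independent, where $X^n_\T(l)$ is uniform on $(\FF^n)^\T$ and $Y^n(l)$ has law
$\mu_Y^n$. Given the table, choose a uniform index $I$, put
$Z_\T^n\equiv X_\T^n(I)$, and draw $Z_s^n$ from $\mu_{Z|Y}^n(\cdot|Y^n(I))$. The
strings of the remaining terminals are uniform and independent. Let $\mu$ be
the law of $Z_\cS^n$ given the table.

Next, we show that, with probability at least $1-e^{-c\sqrt n}$ over the table
and the source,
\begin{equation}
 \mu(Z_\U^n)\leq q^{-\kappa_\U n}/2
 \quad\text{for all }\emptyset\neq\U\subset\cS .
 \label{eq:typical}
\end{equation}
Each terminal outside $\T\cup\{s\}$ contributes a factor $q^{-n}$. By
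(\ref{eq:increment}), it is therefore enough to consider
$\emptyset\neq\U\subset\T\cup\{s\}$. Write $\mu(Z_\U^n)$ as a sum over the index
$l$. The terms with $l\neq I$ have total expectation at most $q^{-|\U|n}$, and
$\kappa_\U<|\U|$. By Markov's inequality, their sum exceeds $q^{-\kappa_\U n}/4$
with exponentially small probability.

If $s\notin\U$, the term $l=I$ equals $1/M\leq q^{-\kappa_\U n}/4$. If $s\in\U$,
it equals $\mu_{Z|Y}^n(Z_s^n|Y^n(I))/M$, which is at most $q^{-\kappa_\U n}/4$
provided that
\[
 -\log\mu_{Z|Y}^n(Z_s^n|Y^n(I))\geq\kappa n+\log4 .
\]
The left side is a sum of $n$ i.i.d.\ nonnegative variables with mean at least
$\kappa'$ and second moment bounded in terms of $q$. The Chernoff bound, with
$e^{-x}\leq1-x+x^2/2$ for $x\geq0$, shows that this inequality fails with
probability at most $e^{-cn/d^2}\leq e^{-c\sqrt n}$. This establishes
(\ref{eq:typical}).

Suppose that, for a given table, (\ref{eq:typical}) fails with probability
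$b\leq1/2$. Conditioning on (\ref{eq:typical}) then gives an admissible source
at distance $b$ from $\mu$. Thus $\Delta\leq\Error(F_\cS)+2b$ for this table,
and this bound is trivial when $b>1/2$. Let $P$ be the joint law of $F_\cS$, the
table, and the hash values $u_\cS$. Let $Q$ be the same law with the hash values
replaced by independent uniform ones. Averaging over the table, we have
\begin{equation}
 \TV(P,Q)\leq\Error(F_\cS)+2e^{-c\sqrt n}.
 \label{eq:PQ}
\end{equation}
The right side is at most $1-3\delta$ for large $n$.

Finally, we apply the test to every entry of the table that agrees with the
hash values of $\T$. Define
\[
 U^*\equiv\sum_{l=1}^M\chi\bigl(F_\T(X_\T^n(l))=u_\T\bigr)\,U_{F_s}(u_s,Y^n(l)),
 \qquad A\equiv15q^{g_\T}/\delta .
\]
By (\ref{eq:null}),
$E_QU^*\leq3M\prod_{s'\in\T}q^{-m_{s'}}\leq15q^{g_\T}$. Hence
$Q(U^*\leq A)\geq1-\delta$ and $P(U^*\leq A)\geq2\delta$. For the true hash
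values, $U^*\geq U_{F_s}(F_s(Z_s^n),Y^n(I))$. The pair $(Z_s^n,Y^n(I))$ is
independent of $F_s$ and has the law of $(Z^n,Y^n)$ in Appendix~\ref{sec:test}.

Call $(f,z)$ {\em good} if $\Prob(U_f(f(z),Y^n)\leq A|Z^n=z)\geq\delta$. By the
preceding paragraph, $(F_s,Z^n)$ is good with probability at least $\delta$. By
(\ref{eq:moments}), some good pair satisfies
$E[N_f(\tY^n)|Z^n=z]\leq4m_s\vartheta^{-d}/\delta$. For this pair,
(\ref{eq:transfer}) and Jensen's inequality give
\[
 E[R_f(f(z),\tY^n)^2|Z^n=z]\leq4\ln A+16qd\ln(1/\delta)\leq C(d+g_\T).
\]
Since $|S_f|=R_f\sqrt{N_f}$, (\ref{eq:moments}) and the Cauchy--Schwarz
inequality yield
\[
 m_s^2\leq C(d+g_\T)\cdot4m_s\vartheta^{-d}/\delta .
\]
Together with (\ref{eq:vartheta}), this proves (\ref{eq:converse}).
\hfill\IEEEQED

\subsection{Proof of Theorem~\ref{thm:extractor}}
\label{sec:proof-extractor}

Write $\theta\equiv\theta(\kappa)$. We have $m\theta^{d^*}=\e^2$ and
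$d^*=\Theta(\ln(m/\e))=O(n^{1/5})$. For one terminal, (\ref{eq:direct}) reads
\[
 4\,\Error(F)^2\leq e^{Cm\theta^d}-1+6\cdot2^{m-\kappa n},
\]
and the first assertion follows.

For the second assertion, we may assume that $d\leq d^*$. Use the source of
Appendix~\ref{sec:proof-converse} with $\T=\emptyset$. The table is then just
$Y^n$, and (\ref{eq:PQ}) gives $\TV(P,Q)\leq\delta\equiv2\e\leq1/8$.

For the binary symmetric channel,
$|\omega_0(y)|+|\omega_1(y)|=1/[(1-\sigma)\sqrt\vartheta]$. We may assume that no
path of a decision tree reads a coordinate twice. Since
$\omega_0+\omega_1=1$, the value $\psi_i(y)$ is a signed sum, over the leaves, of
the products of the weights $\omega_a(y_j)$ along the paths. Induction on the
depth gives $|\psi_i(y)|\leq[(1-\sigma)\sqrt\vartheta]^{-d}$. So we have the
pointwise bound
\[
 N_f(y)\leq N_0\equiv4m\vartheta^{-d}.
\]
Put $J\equiv S_f/\sqrt{N_0}$, so that $|J|\leq R_f$.

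Let $A\equiv3/\delta$. By (\ref{eq:null}), $Q(U_F>A)\leq\delta$, and hence
$P(U_F>A)\leq2\delta$. Now call $(f,z)$ good if
$\Prob(U_f(f(z),Y^n)\leq A|Z^n=z)\geq1/2$. The pair $(F,Z^n)$ is good with
probability at least $1-4\delta$. Let $P'$ be the law of $(F,F(Z^n),\tY^n)$ given
that this pair is good. Let $Q'$ be the unconditioned law of $(F,u,\tY^n)$, with
$u$ uniform and independent. Then $\TV(P',Q')\leq5\delta$. Because
(\ref{eq:moments}) holds for every $(f,z)$, the conditioning does not affect the
mean of $J$, and
\[
 E_{P'}J=\tfrac12\sqrt{m\vartheta^d},\qquad E_{Q'}J=0 .
\]
By (\ref{eq:transfer}) and (\ref{eq:null}), we have $Ee^{pJ^2/4}\leq6/\delta$
under both laws.

Put $\tau\equiv[(4/p)\ln(6/\delta^2)]^{1/2}$. The function $xe^{-px^2/4}$
decreases for $x\geq\tau$, so $|J|\leq\tau+\tau e^{p(J^2-\tau^2)/4}$. The positive
and negative parts of $P'-Q'$ have mass at most $5\delta$ and are dominated by
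$P'$ and $Q'$, respectively. The integral of $|J|$ against each is therefore at
most $5\delta\tau+\delta\tau$. It follows that
$\frac12\sqrt{m\vartheta^d}\leq12\delta\tau$. With $p=1/(8d)$ and
(\ref{eq:vartheta}), we obtain
\[
 m\theta^d\leq Cd\,\e^2\ln(1/\e)\leq C\e^2[\ln(m/\e)]^2 .
\]
Taking logarithms gives $d\geq d^*-C\ln\ln(m/\e)$.
\hfill\IEEEQED

\end{document}
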